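\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Eb}{\mathbb E^{\bar u}}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathscr F}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{A Short Proof of the Maximum Principle for Stable Optimal Pairs
of Partially Observed Mean-Field SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the weak-form maximum principle of Tang and
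Meng (2016) for partially observed mean-field stochastic differential
equations with correlated noise and a convex control domain. We keep their
random coefficients, quadratically growing costs and fourth-moment condition
on controls. We also require the optimal pair to be stable, meaning that a
bounded change of size $\eps$ in the control moves the state by $O(\eps)$ in
$L^4$. Their proof uses this property too. We verify it when the drift under
the reference probability is Lipschitz in the state and its mean, and we show
by an example that without it the theorem, as originally printed, is false.
The proof linearizes the cost path by path and then applies Vitali's theorem
once. It needs no variational equation, no convergence rate for the Girsanov
density and no moment estimates for individual remainder terms.
\end{abstract}

\noindent\textbf{Keywords}: Maximum Principle, Partial Observation,
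Mean-Field SDE, Uniform Integrability

\section{Introduction}

\subsection{Basic Notations}

Fix $T>0$. Let $W$ and $Y$ be independent real Brownian motions on a complete
probability space $(\Omega,\F,\PP)$. The completed filtration of $(W,Y)$ is
$\{\F_t\}$, with $\F_T=\F$, and that of $Y$ is $\{\F^Y_t\}$. Measurable adapted
processes are identified with their predictable versions. The expectation
$\E$, the spaces $L^\beta$ and their norms $\|\cdot\|_\beta$ always refer to
$\PP$. Subscripts $x,y,u,v,\theta$ denote derivatives. The constant $K$ may
change at each occurrence but never depends on the perturbation parameter
$\eps$. For a process $f$ we use the pathwise norms
\[
|f|_\infty=\sup_{0\le t\le T}|f(t)|,\qquad
|f|_2=\Big(\int_0^T|f(t)|^2dt\Big)^{1/2},
\]
and the following spaces:
\begin{itemize}
\item $S^\beta$: continuous adapted processes with $|f|_\infty\in L^\beta$;
\item $M^\beta$: predictable processes with $|f|_2\in L^\beta$.
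\end{itemize}
We write $X_\eps\approx X'_\eps$ when $X_\eps-X'_\eps\to0$ in probability as
$\eps\downarrow0$. Vitali's theorem is used in this form: if $X_\eps\approx0$
and $(X_\eps)$ is bounded in $L^\beta$ for some $\beta>1$, then
$\E|X_\eps|\to0$.

\subsection{Formulation of the Partially Observed Mean-Field Problem}

Let $U\subset\R^k$ be nonempty and convex. The coefficients are functions of
$(t,\omega)$ and of $\theta=(x,y,u,v)\in\R^n\times\R^n\times U\times U$. The
first two assumptions are those of Tang and Meng (2016).

\begin{ass}\label{ass:state}
The $\R^n$-valued maps $b,g,\tilde g$ and the real map $h$ are jointly
measurable, predictable in $(t,\omega)$, and $C^1$ in $\theta$. For some
constant $C$, a.e.\ $(t,\omega)$ and all $\theta$,
\[
|b|+|g|+|\tilde g|\le C(1+|\theta|),\qquad
|h|+|b_\theta|+|g_\theta|+|\tilde g_\theta|+|h_\theta|\le C .
\]
\end{ass}

\begin{ass}\label{ass:cost}
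The real maps $l(t,\omega,\theta)$ and $m(\omega,x,y)$ are jointly measurable,
respectively predictable and $\F_T$-measurable, and $C^1$ in $\theta$ and in
$(x,y)$. They satisfy
\begin{gather*}
|l|\le C(1+|\theta|^2),\qquad |l_\theta|\le C(1+|\theta|),\\
|m|\le C(1+|x|^2+|y|^2),\qquad |m_x|+|m_y|\le C(1+|x|+|y|).
\end{gather*}
\end{ass}

\begin{defn}
An \emph{admissible control} is a $U$-valued $\{\F^Y_t\}$-predictable process
$u\in M^4$. An \emph{admissible pair} $(u,x)$ consists of such a control and a
solution $x\in S^4$ of
\begin{equation}\label{eq:state}
dx(t)=(b-\tilde gh)(t,\theta(t))\,dt+g(t,\theta(t))\,dW(t)
+\tilde g(t,\theta(t))\,dY(t),\qquad x(0)=a,
\end{equation}
where $a\in\R^n$ is given and $\theta(t)=(x(t),\E[x(t)],u(t),\E[u(t)])$.
\end{defn}

For an admissible pair, define the observation noise $W^u$ and the density
$Z^u$ by
\[
dY(t)=h(t,\theta(t))\,dt+dW^u(t),\qquad
dZ^u(t)=Z^u(t)h(t,\theta(t))\,dY(t),
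\]
with $W^u(0)=0$ and $Z^u(0)=1$. By Girsanov's theorem $(W,W^u)$ is a Brownian
motion under $d\PP^u=Z^u(T)\,d\PP$, and \eqref{eq:state} reads
$dx=b\,dt+g\,dW+\tilde g\,dW^u$. With $\E^u$ the expectation under $\PP^u$, the
cost of the pair is
\[
J(u)=\E^u\Big[\int_0^Tl(t,\theta(t))\,dt+m(x(T),\E[x(T)])\Big].
\]
Since $\theta\in M^4$ and $x\in S^4$, the bracket lies in $L^2$. So $J(u)$ is
finite by Lemma~\ref{lem:basic}(i) below.

\begin{pro}\label{pro:main}
Minimize $J$ over all admissible pairs.
\end{pro}

A minimizer is called an \emph{optimal pair}. We compare it only with bounded
perturbations.

\begin{defn}\label{def:stable}
A \emph{direction} at an admissible pair $(\bar u,\bar x)$ is an
$\{\F^Y_t\}$-predictable process $w$ with $|w|\le1$ and $\bar u+w\in U$. The
pair is \emph{stable} if, for every direction $w$, there are admissible pairs
$(\bar u+\eps w,x^\eps)$ for all small $\eps>0$ such that
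\begin{equation}\label{eq:stable}
\E\big[|x^\eps-\bar x|_\infty^4\big]=O(\eps^4).
\end{equation}
\end{defn}

Assumption~\ref{ass:state} does not make the drift of \eqref{eq:state}
Lipschitz, because $|\tilde g||h_x|$ and $|\tilde g||h_y|$ may be unbounded.
The usual contraction argument for \eqref{eq:state} needs the following
condition.

\begin{ass}\label{ass:lip}
The product $\tilde gh$ is Lipschitz in $(x,y)$, uniformly in $(t,\omega,u,v)$.
\end{ass}

Under Assumption~\ref{ass:state} this holds if $\tilde g$ is bounded. It also
holds if $h$ does not depend on $(x,y)$, as in the linear quadratic model of
Tang and Meng. We close the subsection with the elementary estimates that we
need.

\begin{lem}\label{lem:basic}
Suppose that Assumption~\ref{ass:state} holds.
\begin{enumerate}
\item[(i)] For each $\alpha\in\R$, $\E[Z^u(t)^\alpha]$ is bounded uniformly in
$t$ and in the admissible pair.
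\item[(ii)] If $\sigma,\tilde\sigma\in M^{4/3}$ and
$N=\int_0^T\sigma\,dW+\int_0^T\tilde\sigma\,dW^u$, then $\E^u[N]=0$ and
$\|N\|_{4/3}\le K\big\||\sigma|_2+|\tilde\sigma|_2\big\|_{4/3}$.
\item[(iii)] If Assumption~\ref{ass:lip} also holds, every admissible control
belongs to exactly one admissible pair, and this pair is stable.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The process $(Z^u)^\alpha$ is the stochastic exponential of
$\alpha\int h\,dY$ times the bounded factor
$\exp(\frac12(\alpha^2-\alpha)\int h^2dt)$.

(ii) By (i) and H\"older's inequality,
$\E^u[|\sigma|_2+|\tilde\sigma|_2]<\infty$. The Burkholder--Davis--Gundy (BDG)
inequality under $\PP^u$ then gives $\E^u[N]=0$. For the bound, write
$dW^u=dY-h\,dt$ and use BDG under $\PP$.

(iii) The three coefficients of \eqref{eq:state} grow linearly and are
Lipschitz in $(x,y)$. By BDG, the Picard map sends $S^4$ to itself and one of
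its powers is a contraction. This gives existence and uniqueness. Now pass
from $(\bar u,\bar x)$ to $(\bar u+\eps w,x^\eps)$ by changing first $(u,v)$
and then $(x,y)$. Each coefficient changes by at most
\[
K\eps(1+|\bar\theta(t)|)+K|x^\eps(t)-\bar x(t)|+K\E|x^\eps(t)-\bar x(t)|,
\]
where $\bar\theta=(\bar x,\E[\bar x],\bar u,\E[\bar u])\in M^4$. By BDG,
$\psi(t)=\E[\sup_{s\le t}|x^\eps(s)-\bar x(s)|^4]$ satisfies
$\psi(t)\le K\eps^4+K\int_0^t\psi(s)\,ds$. Gronwall's inequality gives
\eqref{eq:stable}.
\end{proof}

\subsection{Related Development and Contributions}

Maximum principles under partial observation were developed by Bensoussan
(1983), Li and Tang (1995) and Tang (1998), among others. The last paper treats
correlated noise, and the adjoint system below is a mean-field version of the
one found there. For fully observed mean-field control, see Andersson and
Djehiche (2011). The customary proof differentiates both the state and the
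density, and then dualizes the resulting variational equations. Buckdahn, Li
and Ma (2017) and Xiong and Yang (2026) follow this route for other partially
observed mean-field models.

The closest work is Tang and Meng (2016), whose Theorem~2.1 is the subject of
this paper. Their argument is the shortest earlier one known to us, and it
already avoids variational equations. It uses $O(\eps)$ estimates for both the
state and the density, applies It\^o's product formula twice, and bounds six
remainder terms separately. Meng, Shi and Tang (2017a, 2017b) carry the same
decomposition over to forward-backward systems.

Our first contribution is a simpler proof. We compute the increment of the
cost under the \emph{perturbed} probability. The density then appears only as
a weight, so its convergence in probability is enough. We also linearize
before taking any expectation. The total error is the difference of two
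families bounded in $L^{6/5}$, so it is uniformly integrable and its parts
need no moment bounds.

Our second contribution is a correction. The statement printed by Tang and Meng
assumes only Assumptions~\ref{ass:state} and~\ref{ass:cost}. \emph{In that form
it is false}, as Theorem~\ref{thm:counter} shows. The gap is in their
Lemma~1.4, which is stated without a written proof and which would imply that
every admissible pair is stable. We prove their conclusion for every stable
optimal pair that has an adjoint process, hence in every case where that lemma
is valid. Under Assumption~\ref{ass:lip} we prove stability and the existence
of the adjoint process as well. We note that Meng, Shi and Tang (2017a) take
the coefficient of the observation noise to be bounded, which implies
Assumption~\ref{ass:lip}.

Several ingredients are borrowed. Pairing the adjoint process with the actual
increment of the state is the device of Tang and Meng, and in deterministic
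control it goes back to Rozonoer (1959). Comparing costs through a martingale
representation and a change of measure belongs to the martingale method of
Davis and Varaiya (1973). Bounded directions are standard; see Baghery and
{\O}ksendal (2007).

Section~2 contains the maximum principle and its proof, and Section~3 the
counterexample.

\section{Maximum Principle in the Weak Formulation}

Fix an admissible pair $(\bar u,\bar x)$ with density $\bar Z$. A bar denotes
evaluation along this pair. For example, $\bar l(t)=l(t,\bar\theta(t))$ and
$\bar m_y=m_y(\bar x(T),\E[\bar x(T)])$. The Hamiltonian is
\begin{equation}\label{eq:H}
\begin{split}
H(t,\theta)={}&l(t,\theta)+\la p(t),b(t,\theta)\ra+\la q(t),g(t,\theta)\ra
+\la\tilde q(t),\tilde g(t,\theta)\ra\\
&+\big(\tilde R(t)-\la p(t),\tilde g(t,\bar\theta(t))\ra\big)h(t,\theta).
\end{split}
\end{equation}
An \emph{adjoint process} is a solution, with $r,p\in S^2$ and
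$R,\tilde R,q,\tilde q\in M^2$, of
\begin{equation}\label{eq:adj}
\left\{
\begin{aligned}
dr&=-\bar l\,dt+R\,dW+\tilde R\,dW^{\bar u},\\
dp&=-\big(\bar H_x+\bar Z^{-1}\Eb[\bar H_y]\big)dt+q\,dW+\tilde q\,dW^{\bar u},\\
r(T)&=\bar m,\qquad p(T)=\bar m_x+\bar Z(T)^{-1}\Eb[\bar m_y].
\end{aligned}
\right.
\end{equation}
These are the equations and the solution class of Tang and Meng. (Their (2.2)
has $m_x$ in the last expectation, a misprint for the $m_y$ of their (2.14).)
Under Assumptions~\ref{ass:state}--\ref{ass:lip} there is exactly one adjoint
process; see Remark~\ref{rmk:adj}.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:state} and~\ref{ass:cost}, let $(\bar u,\bar x)$ be
an optimal pair for Problem~\ref{pro:main} with an adjoint process
$(p,q,\tilde q,r,R,\tilde R)$. Suppose that Assumption~\ref{ass:lip} holds or,
more generally, that the pair is stable. Then, for a.e.\ $(t,\omega)$ and all
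$u\in U$,
\begin{equation}\label{eq:mp}
\Big\la\E\big[\bar Z(t)\bar H_u(t)\,\big|\,\F^Y_t\big]+\Eb[\bar H_v(t)],\
u-\bar u(t)\Big\ra\ge0 .
\end{equation}
\end{thm}

By Lemma~\ref{lem:basic}(iii) it suffices to treat a stable pair. Until the
theorem is proved, Assumptions~\ref{ass:state} and~\ref{ass:cost} are in force
and $(\bar u,\bar x)$ is a stable pair with an adjoint process.

Fix a direction $w$, put $u^\eps=\bar u+\eps w$, and take $x^\eps$ as in
Definition~\ref{def:stable}. A superscript $\eps$ denotes evaluation along
$(u^\eps,x^\eps)$, and
\[
\delta\phi=(\phi^\eps-\bar\phi)/\eps,\qquad
\phi=x,\theta,b,g,\tilde g,h,l,m,H .
\]
Thus $\delta\theta=(\delta x,\E[\delta x],w,\E[w])$. By stability,
$\kappa_\eps=2+|\delta x|_\infty+\E|\delta x|_\infty$ is bounded in $L^4$ for
small $\eps$. The assumptions give
\begin{equation}\label{eq:bounds}
\begin{gathered}
|\delta\theta|\le\kappa_\eps,\qquad
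|\delta g|+|\delta\tilde g|+|\delta h|\le K\kappa_\eps,\\
|\delta l|\le K\kappa_\eps(\kappa_\eps+|\bar\theta|),\qquad
|\delta m|\le K\kappa_\eps(\kappa_\eps+|\bar x(T)|).
\end{gathered}
\end{equation}
They also give
\begin{equation}\label{eq:Gamma}
|H_\theta(t,\theta)|\le K\big(\Gamma(t)+|\theta-\bar\theta(t)|\big),\qquad
\Gamma=(1+|p|)(1+|\bar\theta|)+|q|+|\tilde q|+|\tilde R|,
\end{equation}
and $\Gamma\in M^{4/3}$ because $p\in S^2$ and $\bar\theta\in M^4$.

The first lemma is ordinary calculus on each path.

\begin{lem}\label{lem:path}
We have $Z^\eps(T)\approx\bar Z(T)$, and
\[
\int_0^T\delta H\,dt\approx\int_0^T\la\bar H_\theta,\delta\theta\ra\,dt,\qquad
\delta m\approx\la\bar m_x,\delta x(T)\ra+\la\bar m_y,\E[\delta x(T)]\ra .
\]
\end{lem}

\begin{proof}
Since $h$ is bounded and $h^\eps\to\bar h$ in $M^2$, It\^o's isometry gives
$\log Z^\eps(T)\to\log\bar Z(T)$ in $L^2$. This proves the first relation. By
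\eqref{eq:Gamma} and dominated convergence in $t$, almost surely
\[
\mu(s):=\int_0^T\sup_{|\theta-\bar\theta(t)|\le s}
|H_\theta(t,\theta)-\bar H_\theta(t)|\,dt\longrightarrow0
\qquad\text{as }s\downarrow0 .
\]
By the mean value theorem, the two sides of the second relation differ by at
most $\kappa_\eps\mu(\eps\kappa_\eps)$. For $\gamma,j>0$,
\[
\PP\big(\kappa_\eps\mu(\eps\kappa_\eps)>\gamma\big)
\le Kj^{-4}+\PP\big(j\mu(\eps j)>\gamma\big).
\]
Let $\eps\downarrow0$ and then $j\to\infty$. The third relation follows in the
same way, without the time integral.
\end{proof}

The second lemma expresses the increment of the cost through one random
variable. For a random vector $X\in L^{4/3}$, put
\[
\Pi^\eps_t(X)=\la X,\E[\delta x(t)]\ra-\bar Z(t)^{-1}\la\Eb[X],\delta x(t)\ra .
\]
Define
\begin{align*}
D_\eps&=\delta m+\int_0^T(\delta l+\tilde R\,\delta h)\,dt,\qquad
V=\int_0^T\big(\la\bar H_u,w\ra+\la\bar H_v,\E[w]\ra\big)dt,\\
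N_\eps&=\int_0^T\big(\la q,\delta x\ra+\la p,\delta g\ra\big)dW
+\int_0^T\big(\la\tilde q,\delta x\ra+\la p,\delta\tilde g\ra\big)dW^{\bar u},\\
B_\eps&=N_\eps+\Pi^\eps_T(\bar m_y)+\int_0^T\Pi^\eps_t(\bar H_y(t))\,dt .
\end{align*}

\begin{lem}\label{lem:rep}
We have $J(u^\eps)-J(\bar u)=\eps\,\E[Z^\eps(T)D_\eps]$ and
$D_\eps\approx V+B_\eps$.
\end{lem}

\begin{proof}
The equation for $r$ says that
\[
\bar m+\int_0^T\bar l\,dt=r(0)+\int_0^TR\,dW+\int_0^T\tilde R\,dW^{\bar u}.
\]
Here $dW^{\bar u}=dW^{u^\eps}+\eps\,\delta h\,dt$. By
Lemma~\ref{lem:basic}(ii), the left side has mean $r(0)$ under
$\PP^{\bar u}$, and mean $r(0)+\eps\,\E^{u^\eps}[\int_0^T\tilde R\,\delta h\,dt]$
under $\PP^{u^\eps}$. The first mean is $J(\bar u)$. The second is
$J(u^\eps)-\eps\,\E^{u^\eps}[\delta m+\int_0^T\delta l\,dt]$. Subtracting
proves the identity.

Next, \eqref{eq:state} and $dY=dW^{\bar u}+\bar h\,dt$ give
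\[
d(\delta x)=(\delta b-\tilde g^\eps\,\delta h)\,dt+\delta g\,dW
+\delta\tilde g\,dW^{\bar u},\qquad\delta x(0)=0 .
\]
It\^o's formula for $\la p,\delta x\ra$ and the definition \eqref{eq:H} yield,
almost surely,
\begin{align*}
D_\eps={}&N_\eps+\delta m-\la p(T),\delta x(T)\ra
+\int_0^T\Big(\delta H-\big\la\bar H_x+\bar Z^{-1}\Eb[\bar H_y],\delta x\big\ra\Big)dt\\
&-\eps\int_0^T\la p,\delta\tilde g\ra\,\delta h\,dt .
\end{align*}
The last term is bounded by $K\eps|p|_\infty\kappa_\eps^2\approx0$. Insert the
value of $p(T)$ and apply Lemma~\ref{lem:path}. The terms in $\bar m_x$ and
$\bar H_x$ cancel, and what remains is $V+B_\eps$.
\end{proof}

Vitali's theorem now gives the variation formula.

\begin{thm}\label{thm:var}
Under Assumptions~\ref{ass:state} and~\ref{ass:cost}, let $(\bar u,\bar x)$ be
a stable pair with an adjoint process. For every direction $w$, with $x^\eps$
as in Definition~\ref{def:stable},
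\begin{equation}\label{eq:var}
\lim_{\eps\downarrow0}\frac{J(u^\eps)-J(\bar u)}{\eps}
=\E\Big[\int_0^T\big\la\bar Z(t)\bar H_u(t)+\Eb[\bar H_v(t)],w(t)\big\ra\,dt\Big].
\end{equation}
\end{thm}

\begin{proof}
We first check that $D_\eps$, $V$ and $B_\eps$ are bounded in $L^{4/3}$ and
that $\Eb[B_\eps]=0$. By \eqref{eq:bounds}, $|D_\eps|$ is at most $\kappa_\eps$
times a variable bounded in $L^2$, and so are the $|\cdot|_2$-norms of the
integrands of $N_\eps$. Hence, by Lemma~\ref{lem:basic}(ii), $D_\eps$ and
$N_\eps$ are bounded in $L^{4/3}$ and $\Eb[N_\eps]=0$. The identity
$\Eb[\bar Z(t)^{-1}\delta x(t)]=\E[\delta x(t)]$, H\"older's inequality and
Lemma~\ref{lem:basic}(i) give
\[
\Eb[\Pi^\eps_t(X)]=0,\qquad\|\Pi^\eps_t(X)\|_{4/3}\le K\|X\|_{4/3}.
\]
Since $\bar m_y\in L^4$, and $\bar H_\theta\in M^{4/3}$ by \eqref{eq:Gamma},
the claims on $V$ and $B_\eps$ follow.

By Lemma~\ref{lem:basic}(i), the family
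\[
Z^\eps(T)D_\eps-\bar Z(T)(V+B_\eps)
=\big(Z^\eps(T)-\bar Z(T)\big)D_\eps+\bar Z(T)(D_\eps-V-B_\eps)
\]
is therefore bounded in $L^{6/5}$. It tends to zero in probability by
Lemmas~\ref{lem:path} and~\ref{lem:rep}. So its expectation, which is
$\eps^{-1}(J(u^\eps)-J(\bar u))-\Eb[V]$, tends to zero. Finally, $\Eb[V]$ is
the right side of \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G$ be an $\{\F^Y_t\}$-predictable version of
$\E[\bar Z(t)\bar H_u(t)|\F^Y_t]+\Eb[\bar H_v(t)]$. Optimality and
\eqref{eq:var} give $\E[\int_0^T\la G,w\ra dt]\ge0$ for every direction $w$.
For $u\in U$, convexity shows that
\[
w=\frac{u-\bar u}{1+|u-\bar u|}\,\mathbf 1_{\{\la G,\,u-\bar u\ra<0\}}
\]
is a direction. Hence $\{\la G,u-\bar u\ra<0\}$ is $dt\otimes d\PP$-null.
Letting $u$ range over a countable dense subset of $U$ proves \eqref{eq:mp}.
\end{proof}

\begin{rmk}\label{rmk:adj}
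Like the original statement, Theorem~\ref{thm:main} takes the adjoint process
as given. For completeness we show that it exists and is unique under
Assumptions~\ref{ass:state}--\ref{ass:lip}. The argument is the standard one
of Pardoux and Peng (1990) and El Karoui, Peng and Quenez (1997).

Let $\zeta\in L^2$. Let $F:M^2\to M^2$ act on triples $\pi=(p,q,\tilde q)$ and
satisfy $\|F(\pi)(t)-F(\pi')(t)\|_2\le K\|\pi(t)-\pi'(t)\|_2$ for a.e.\ $t$.
Then
\begin{equation}\label{eq:bsde}
dp=-F(\pi)\,dt+q\,dW+\tilde q\,dY,\qquad p(T)=\zeta,
\end{equation}
has a unique solution in $S^2\times M^2\times M^2$. Indeed, for a fixed driver
in $M^2$ the equation is solved by martingale representation. If two drivers
differ by $\Delta F$ and their solutions by $\Delta\pi$, It\^o's formula for
$e^{\beta t}|\Delta p|^2$ gives
\[
\E\int_0^Te^{\beta t}|\Delta\pi|^2dt
\le\frac2\beta\,\E\int_0^Te^{\beta t}|\Delta F|^2dt,\qquad\beta\ge2 .
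\]
So the Picard map is a contraction for large $\beta$.

Apply this first to $r+\int_0^\cdot\bar l\,dt$, with driver $\bar h\tilde R$
and $\zeta=\bar m+\int_0^T\bar l\,dt$. Then apply it to $p$, with driver
$\bar H_x+\bar Z^{-1}\E[\bar Z\bar H_y]+\bar h\tilde q$. By
Assumption~\ref{ass:lip}, $|\tilde g|(|h_x|+|h_y|)$ is bounded. Hence
$\bar H_x$ and $\bar H_y$ are affine in $\pi$, with bounded coefficients and
free terms in $M^2$. By Lemma~\ref{lem:basic}(i), the map
$X\mapsto\bar Z(t)^{-1}\E[\bar Z(t)X]$ is bounded on $L^2$ uniformly in $t$.
So the driver and the terminal value have the required properties.
\end{rmk}

\section{A Counterexample without Stability}

We now show that the last hypothesis of Theorem~\ref{thm:main} cannot be
omitted. In the example, the drift $-\tilde gh$ amplifies a small control by a
factor $e^\lambda$ with $\lambda$ lognormal. The resulting cost outweighs a
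linear gain, but the adjoint equation does not detect it.

Take $T=2$, $n=2$, $U=[0,1]$ and $a=(1,0)$. Put
\[
\lambda=e^{W(1)-1/2},\qquad \chi(t)=\lambda\,(Y(t)-Y(1))\quad(t\ge1),\qquad
c=\tfrac12\inf_{s\ge0}e^s\,\PP(\lambda\ge s).
\]
The function $e^s\PP(\lambda\ge s)$ is positive, continuous and tends to
infinity, so $c>0$. Define the coefficients by
\[
\begin{array}{c|ccccc}
 & b & g & \tilde g & h & l\\ \hline
0\le t\le1 & (0,u) & (x_1,0) & 0 & 0 & -cu\\
1<t\le2 & 0 & 0 & (0,x_1) & -\tanh(x_2-\chi(t)) & 0
\end{array}
\]
and let $m=\tanh^2(x_2-\chi(2))$. These data satisfy
Assumptions~\ref{ass:state} and~\ref{ass:cost}, which allow random
coefficients.

\begin{thm}\label{thm:counter}
For these data, every admissible control belongs to exactly one admissible
pair. The control $\bar u=0$ is optimal and has a unique adjoint process.
Nevertheless \eqref{eq:mp} fails for $u=1$ almost everywhere on
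$[0,1]\times\Omega$.
\end{thm}

\begin{proof}
Let $u$ be admissible and put $A=\int_0^1u(t)\,dt\in[0,1]$. On $[0,1]$
equation \eqref{eq:state} is linear and gives $x(1)=(\lambda,A)$. On $[1,2]$ it
says that $x_1=\lambda$ and that $\eta=x_2-\chi$ solves
$\dot\eta=\lambda\tanh\eta$ with $\eta(1)=A$. The unique solution is given by
\[
\sinh\eta(t)=e^{\lambda(t-1)}\sinh A .
\]
Since $|\eta|\le1+\lambda$, the state lies in $S^4$.

Both $A$ and $\eta(2)$ are $\F_1$-measurable, and $Z^u(1)=1$. Therefore
\[
J(u)=\E[\tanh^2\eta(2)]-c\,\E[A].
\]
On $\{Ae^\lambda\ge1\}$ we have $\sinh\eta(2)\ge1$, and so
$\tanh^2\eta(2)\ge\frac12$. By the choice of $c$,
$\PP(\alpha e^\lambda\ge1)\ge2c\alpha$ for all $\alpha\in[0,1]$. As $A$ is
$\F^Y_1$-measurable, it is independent of $\lambda$. Hence
\[
J(u)\ge\tfrac12\PP(Ae^\lambda\ge1)-c\,\E[A]\ge0=J(0),
\]
and $\bar u=0$ is optimal.

Along this pair $\eta=0$. Thus $\bar h=0$ and $\bar Z=1$, and
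$\bar l,\bar l_x,\bar m,\bar m_x$ all vanish. No coefficient depends on
$(y,v)$. It follows that $r=R=\tilde R=0$, and that $(p,q,\tilde q)$ solves a
homogeneous linear equation with $p(2)=0$, so zero is a solution. The
coefficients of this equation are bounded on $[1,2]\times\{\lambda\le j\}$ for
each $j$, and on $[0,1]\times\Omega$. Uniqueness for \eqref{eq:bsde}, applied
first on $[1,2]$ after multiplication by the $\F_1$-measurable factor
$\mathbf 1_{\{\lambda\le j\}}$ and then on $[0,1]$, shows that there is no
other solution.

Consequently $\bar H_u=-c$ and $\bar H_v=0$ on $[0,1]$. For $u=1$ the left side
of \eqref{eq:mp} equals $-c<0$ there.
\end{proof}

\begin{rmk}
By Theorem~\ref{thm:main} this optimal pair is not stable. So the state
estimate in (1.15) of Tang and Meng (2016) also fails under
Assumption~\ref{ass:state} alone. Since $\bar m_x=\bar m_y=0$, the example
applies whether or not the misprint noted after \eqref{eq:adj} is corrected.
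\end{rmk}

\end{document}
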